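# Zador's Theorem for k-Means++ Seeding

Claude

*Autonomous unpublished manuscript*

In the worst case, k-means++ seeding loses a factor of order $\log k$ against the optimal codebook. This paper determines what it loses on a fixed source as $k\to\infty$. Let the source on $\mathbb R^d$ have a finite moment of some order above two and a nonzero absolutely continuous part, with density $f$. Run the seeding on the source itself, or on $n$ independent samples with $n/k\to\infty$. We prove that the seeds acquire the optimal point density, proportional to $f^{d/(d+2)}$. We also prove that the approximation ratio converges in probability to a constant $\rho_d$ that depends on the dimension alone. An exact formula gives $\rho_1\approx1.68$, and $1\le\rho_d\le1+0.85/d$ for all large $d$. For bounded sources in dimension $d\ge2$, seeds trained on the sample attain the same ratio on the whole source. The proof constructs a scale-invariant version of k-means++ on all of $\mathbb R^d$.

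## 1. Motivation and Background

The *k-discretization* problem, also called quantization or k-means clustering, asks for the best approximation of data by $k$ prototypes. Wang and Wang [1] use the exact one-dimensional solver as a yardstick. On Gaussian samples, they plot the ratio of the error of common heuristics to the optimal error as $k$ grows. They also bound the loss caused by clustering only a subsample, a strategy they call *sampling-then-clustering* (SnC). In higher dimensions no efficient exact solver is available for such a comparison. We determine the limit of the ratio for the most widely used initialization, k-means++ [2], in every dimension.

Most guarantees for k-means++ concern arbitrary data. Its expected ratio is $O(\log k)$ [2, 3], and Reddy [4] shows that the exact worst case is $2\ln k+O(1)$. Constant ratios are known for a close variant on well-separated data [5], and when extra centers are allowed [3, 6, 7]. The latter bounds imply a bounded ratio on each source considered here. They give neither a limit nor the distribution of the seeds.

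Optimal codebooks are understood more precisely. Zador's theorem [8, 9, 10] gives their asymptotic cost, and for absolutely continuous sources their point density is proportional to $f^{d/(d+2)}$. Independent centers drawn from that density are nearly optimal in high dimension [8], but drawing them requires knowing $f$. For greedily chosen centers, Luschgy and Pagès [11] obtain the optimal order under an integrability condition, without a limiting constant. For the uniform source on an interval, k-means++ is essentially a splitting process of the kind studied in [12, 13]. That theory relies on the independence of different gaps, which has no analogue for $d\ge2$.

We prove the counterpart of Zador's theorem for k-means++ under Zador's own hypotheses (Theorem 1). We then extend it to SnC under a condition on nearest-neighbor distances (Theorem 3) and evaluate the constant (Theorems 4 and 5).

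The proof borrows several ideas. Continuous-time seeding appears in [3], and maximal functions are used for quantization in [11]. Chains of dependence and coupling at Lebesgue points come from Penrose and Yukich [14, 15]. The new difficulty is that a seed can be influenced by earlier seeds at every coarser scale. Theorem 2 shows that this influence nevertheless has finite range.

## 2. k-Means++ Seeding: Algorithm and Theory

### 2.1. The limit theorem

For a finite measure $\nu$ on $\mathbb R^d$ and a finite set $S$, put

$$D(\nu,S)=\int\operatorname{dist}(x,S)^2\,\nu(dx),\qquad D_k^*(\nu)=\inf_{|S|\le k}D(\nu,S).$$

Given a probability measure $\nu$, k-means++ draws $c_1$ from $\nu$. Having chosen $S_j=\{c_1,\dots,c_j\}$, it draws $c_{j+1}$ from $\operatorname{dist}(x,S_j)^2\nu(dx)/D(\nu,S_j)$. It stops early if the cost reaches zero.

The source $\mu$ is a fixed probability measure that satisfies the following assumption.

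**(Z)** $\int|x|^{2+\delta}d\mu<\infty$ for some $\delta>0$, and the density $f$ of the absolutely continuous part of $\mu$ is not almost everywhere zero.

Write $\alpha=1/(d+2)$ and $I=\int f^{d\alpha}dx$. Balls $B(x,r)$ are closed, and $v_d$ is the volume of the unit ball. Zador's theorem [10, Theorem 6.2] states that under (Z) we have $0<I<\infty$ and

$$k^{2/d}D_k^*(\mu)\to J_d\,I^{1+2/d}.\tag{1}$$

The constant $J_d$ depends only on $d$. It is known that $J_1=1/12$ and $J_d\ge\frac d{d+2}v_d^{-2/d}$ [8, 10].

Let $\mu_n$ be the empirical measure of independent samples $X_1,\dots,X_n$ from $\mu$, and let $\mu_\infty=\mu$.

**Theorem 1.** *For each $d\ge1$ there is a constant $K_d\in(0,\infty)$ with the following property. Let $\mu$ satisfy (Z), let $k\to\infty$, and let $n=n(k)\le\infty$ satisfy $n/k\to\infty$. Let $S_k$ be the output of k-means++ seeding on $\mu_n$. Then:*

1. *$k^{2/d}D(\mu_n,S_k)\to K_d\,I^{1+2/d}$ in $L^1$.*
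2. *For every Borel set $A$, $\;|S_k\cap A|/k\to I^{-1}\int_Af^{d/(d+2)}dx$ in probability.*
3. *$D(\mu_n,S_k)/D_k^*(\mu_n)\to\rho_d:=K_d/J_d$ in probability. The same holds with the numerator replaced by its expectation given the sample.*

The proof occupies the rest of this section, Sections 3 and 4, and two short appendices.

### 2.2. Seeding in continuous time

Let $\nu$ be a probability measure with finite second moment. Take a Poisson process on $\mathbb R^d\times(0,\infty)^2$, independent of $c_1$, with intensity

$$\nu(dx)\;dt\;2r\,dr.\tag{2}$$

A point $(x,t,r)$ is a *proposal* with location $x$, time $t$, mark $r$ and ball $B(x,r)$.

Start from $Z_0=\{c_1\}$. At time $t$, accept the proposal and add $x$ to $Z_t$ if and only if $\operatorname{dist}(x,Z_{t-})>r$. In any bounded time only finitely many proposals have $r<|x-c_1|$, so the process is well defined. New centers arrive at rate $\operatorname{dist}(x,Z_{t-})^2\nu(dx)$. The successive centers therefore have exactly the law of k-means++.

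Once a proposal has been processed, its ball contains a center, whether it was accepted or not. Hence

$$\operatorname{dist}(x,Z_t)\le|x-y|+u\quad\text{for every proposal }(y,s,u)\text{ with }s\le t.\tag{3}$$

We use the following terms.

- An earlier proposal $(y,s,u)$ *dominates* $(x,t,r)$ if $|x-y|+u\le r$.
- A proposal is *live* if nothing dominates it. By (3), only live proposals are accepted.
- A *parent* of a live proposal is an earlier live proposal located in its ball.
- A *chain* is a sequence of live proposals, each of which is a parent of the preceding one. Chains run backward in time.

### 2.3. Moment bounds

Define a local radius, similar to that of Mettu and Plaxton [16], by

$$h_t^\nu(x)=\min\{r:\ t\,r^2\,\nu(B(x,r))\ge1\}.$$

Write $h=h_t^\nu(x)$. By time $t$, the expected number of proposals in $B(x,h)$ with mark at most $uh$ is at least $u^2$. So (3) gives, for every starting set $Z_0$,

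$$\mathbb P\big(\operatorname{dist}(x,Z_t)>(1+u)\,h_t^\nu(x)\big)\le e^{-u^2},\qquad u>0.\tag{4}$$

**Lemma 1.** *There are $q>1$ and $C$, depending only on $d$ and $\delta$, such that for every probability measure $\nu$ and every $t\ge1$,*

$$\int\big(t^{2\alpha}h_t^\nu(x)^2\big)^q\,\nu(dx)\le C\int(1+|x|)^{2+\delta}\,\nu(dx).$$

*Proof.* Let $m$ be the integral on the right, and put $b=2m^{1/(2+\delta)}\ge2$. Then $\nu(B(0,b))\ge3/4$, so $h:=h_t^\nu(x)\le b+|x|$.

Fix a small $\eta>0$ and let $g(dx)=(1+|x|)^{-d-\eta}dx$. Put

$$\Psi(x)=\sup_{r>0}\frac{g(B(x,r))}{\nu(B(x,r))}.$$

The Besicovitch maximal inequality [17, Theorem 2.19] gives $\nu(\Psi>u)\le C/u$, with $C$ independent of $\nu$. For $r<h$,

$$1>t\,r^2\,\nu(B(x,r))\ge c\,t\,r^{d+2}(b+|x|)^{-d-\eta}/\Psi(x).$$

Therefore $t^{2\alpha}h^2\le C\Psi^{2\alpha}(b+|x|)^{2\alpha(d+\eta)}$. For $\theta\in(0,1)$, Young's inequality yields

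$$(t^{2\alpha}h^2)^q\le C\,\Psi^{2\alpha q/\theta}+C\,(b+|x|)^{2\alpha q(d+\eta)/(1-\theta)}.$$

At $(\theta,q,\eta)=(2\alpha,1,0)$ the two exponents equal $1$ and $2$. Take $\theta$ slightly above $2\alpha$, and then $q-1$ and $\eta$ small. The first exponent is then below $1$, and the second is at most $2+\delta$. Integrating against $\nu$ proves the lemma. □

For the process driven by $\mu_n$, Lemma 1 and (4) give, uniformly in $n\le\infty$,

$$\mathbb E\int\big(t^{2\alpha}\operatorname{dist}(x,Z_t)^2\big)^q\,\mu_n(dx)\le C,\qquad t\ge1.\tag{5}$$

## 3. The Scale-Invariant Model: Seeding the Whole Space

Now let $\nu$ in (2) be Lebesgue measure, with no initial center. Call the resulting set of proposals $\Pi$. Its law is invariant under translations and under the scalings

$$(x,t,r)\mapsto(bx,\ b^{-(d+2)}t,\ br),\qquad b>0.\tag{6}$$

A proposal $(x,t,r)$ is live with probability $\exp(-\kappa tr^{d+2})$, where $\kappa=\int(1-|y|)_+^2dy$. By the Mecke formula [18, Chapter 4], the expected number of live proposals per unit volume up to time $t$ is

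$$\int_0^t\!\!\int_0^\infty2r\,e^{-\kappa sr^{d+2}}\,dr\,ds=C\,t^{d\alpha}<\infty.$$

Thus a bounded region contains finitely many live proposals up to any given time.

We want to define acceptance by the following rule.

**(R)** A live proposal is accepted if and only if none of its parents is accepted.

There is no first proposal, so we must show that this recursion terminates.

### 3.1. Chains have bounded reach

**Lemma 2.** *Almost surely there is a finite $A\ge1$ with the following property. In every chain that starts in $B(0,1)$, the members with time at least $1$ have their balls inside $B(0,A)$.*

*Proof.* **One block of time.** Let $b,M\ge1$ and $y=M^{d+4}$. Consider the event that some chain, with all its times in $[1,2]$, starts at a point $x_0\in B(0,b)$ and has a ball not contained in $B(x_0,y)$. We claim that its probability is at most

$$C(b+y)^de^{-M}.\tag{7}$$

Stop the chain at the first such ball. All its locations then lie in $B(0,b+y)$. The expected number of live proposals in that ball with time in $[1,2]$ and mark above $M$ is at most $C(b+y)^de^{-M}$.

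If all marks are at most $M$, the chain has at least $N=\lfloor M^{d+3}\rfloor$ members. They have decreasing times, and consecutive locations are within distance $M$. By the Mecke formula, the expected number of such $N$-tuples of proposals starting in $B(0,b)$ is at most

$$b^d\,(v_dM^{d+2})^N/N!\le C\,b^de^{-M}.$$

This proves (7).

**All blocks.** Given $y_0\ge1$, put

$$y_j=y_02^{j\alpha/2},\qquad A=1+y_0\sum_{j\ge0}2^{-j\alpha/2}.$$

Rescale the time block $[2^j,2^{j+1}]$ by (6), and apply (7) with $b=A2^{j\alpha}$ and $y=y_j$. The exceptional events have total probability at most

$$C\sum_{j\ge0}y_j^{2d}\exp\big(-y_j^{1/(d+4)}\big),$$

which tends to zero as $y_0\to\infty$.

Outside these events, a chain within block $j$ that starts in $B(0,A)$ keeps its balls within distance $y_02^{-j\alpha/2}$ of its start. A general chain visits the blocks in decreasing order. Its first member in each new block lies in the ball of the preceding member. Adding the distances, by induction over the blocks visited, keeps all these balls inside $B(0,A)$. □

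### 3.2. Every chain is finite

**Theorem 2.** *Almost surely $\Pi$ contains no infinite chain.*

*Proof.* Let $E_b$ be the event that no infinite chain starts in $B(0,b)$, at any time. We first show that $\mathbb P(E_1)>0$.

Choose a deterministic $A$ for which the property in Lemma 2 holds with positive probability, and call that event $H$. Let $\Pi'$ be an independent copy of $\Pi$ restricted to $B(0,A+1)\times(0,1)^2$. The union $\Pi\cup\Pi'$ is a Poisson process whose intensity has been doubled on a set of finite measure. Its law is therefore absolutely continuous with respect to the law of $\Pi$.

Fix $\Pi\in H$. Let $p_1,\dots,p_m$ be its live proposals with location in $B(0,A)$ and time below $1$. With positive probability, $\Pi'$ consists of exactly $m$ points $p_1',\dots,p_m'$ such that:

- $p_i'$ dominates $p_i$;
- the ball of $p_i'$ contains the location of no other $p_j'$, and of no live proposal of $\Pi$ with time below $1$.

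Indeed, it suffices to place $p_i'$ near but not at the location of $p_i$, at an earlier time, with a very small mark. These choices contain an open set.

Adding proposals cannot make a dominated proposal live. So each live proposal of $\Pi\cup\Pi'$ is either live in $\Pi$ or one of the $p_i'$. The $p_i'$ have no parents. An infinite chain of $\Pi\cup\Pi'$ thus avoids them and is a chain of $\Pi$.

Suppose such a chain starts in $B(0,1)$. Its members with time at least $1$ lie in $B(0,A)$ and have bounded times, so there are finitely many of them. Its first member with time below $1$ also lies in $B(0,A)$, and so is some $p_i$. But $p_i$ is no longer live, which is a contradiction. Hence $\mathbb P(\Pi\cup\Pi'\in E_1)>0$, and absolute continuity gives $\mathbb P(E_1)>0$.

By (6), $\mathbb P(E_b)$ does not depend on $b$. Letting $b\to\infty$ shows that, with positive probability, there is no infinite chain anywhere. This event is translation invariant, and $\Pi$ is ergodic under translations. Its probability is therefore one. □

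### 3.3. The constant $K_d$

Each live proposal has finitely many parents. By Theorem 2 and König's lemma, it has finitely many ancestors. Rule (R) therefore defines the set $\Xi_t$ of locations accepted by time $t$. This set depends only on the proposals up to time $t$. It is stationary in space, and by (6) it has the law of $t^{-\alpha}\Xi_1$.

Inequality (3) holds for $\Xi$ and live proposals, by (R). Domination is transitive, and each proposal has finitely many dominators. So every dominated proposal has a live dominator. It follows that (3) holds for all proposals, and that $(x,t,r)$ is accepted exactly when $\operatorname{dist}(x,\Xi_{t-})>r$.

Put $\Delta=\operatorname{dist}(0,\Xi_1)$ and $a=\mathbb E\Delta^2>0$. By (3),

$$\mathbb P(\Delta>R)\le\exp(-\kappa R^{d+2}),\tag{8}$$

so $a$ is finite. By the Mecke formula, $\Xi_t$ has intensity

$$\lambda_t=\int_0^ta\,s^{-2\alpha}\,ds=\lambda\,t^{d\alpha},\qquad\text{where }\lambda=\frac{d+2}{d}\,a.$$

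We define

$$K_d=a\,\lambda^{2/d}.\tag{9}$$

## 4. Extension to General Sources by Local Coupling

Let $Z_t$ be driven by $\mu_n$, with $n/k\to\infty$. The relevant length and time scales are $\ell=k^{-1/d}$ and $T=k^{1+2/d}$.

We will use one elementary estimate. Let $B$ be a bounded Borel set, fix $\varepsilon>0$, and let $Q$ run over a grid of cubes of side $\varepsilon\ell$. Only $O(k)$ cubes meet $B$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_Q|\mu_n(Q\cap B)-\mu(Q\cap B)|\le\sum_Q\sqrt{\mu(Q\cap B)/n}=O\big(\sqrt{k/n}\big)\to0.\tag{10}$$

### 4.1. A finite certificate

Fix $s>0$ and $L'\ge L\ge1$. Let $\omega$ be the set of proposals in the window

$$\Omega=B(0,2L')\times(0,s]\times(0,L'].$$

If a member of $\omega$ is located in $B(0,L)$, then all its dominators lie in $\Omega$. Whether it is live can thus be read from $\omega$.

Call $\omega$ *certified* if there are $R\le L$ and a set $F$ of live members of $\omega$ such that:

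- $F$ contains every live member of $\omega$ located in $B(0,R)$;
- the members of $F$ have their balls in $B(0,L)$, and all their parents in $\omega$ belong to $F$;
- rule (R), applied within $F$, accepts some proposal located in $B(0,R)$.

In that case let $V(\omega)$ be the least norm of an accepted location. It does not depend on the choice of $R$ and $F$, because acceptance is determined by ancestors.

**Lemma 3.** *(a) In the process of Section 2.2, suppose that $\omega$ is certified. Suppose also that no center in $Z_s\cap B(0,L)$ equals $c_1$ or has a mark above $L'$. Then $\operatorname{dist}(0,Z_s)=V(\omega)$.*

*(b) In the model of Section 3, the probability that $\omega$ is certified with $V(\omega)=\operatorname{dist}(0,\Xi_s)$ tends to one as $L\to\infty$, uniformly in $L'\ge L$.*

*Proof.* (a) Every center in $Z_s\cap B(0,L)$ comes from a live member of $\omega$. A member of $F$ is therefore accepted if and only if none of its parents in $F$ is. By induction on time, the process agrees with (R) on $F$. All centers of $Z_s$ in $B(0,R)$ come from $F$, and there is at least one.

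(b) Take $R>\operatorname{dist}(0,\Xi_s)$. Let $F$ consist of the live proposals in $B(0,R)$ up to time $s$, together with their ancestors. This set is finite by Theorem 2. It is a certificate as soon as $B(0,L)$ contains $B(0,R)$ and all the balls of $F$. □

### 4.2. A law of large numbers

For $s>0$, put $Y_s(x)=\ell^{-2}\operatorname{dist}(x,Z_{sT})^2$.

**Lemma 4.** *Let $\pi$ be either $\mu_n$ or $\mu$. For all $s,M>0$ and every Borel set $A$,*

$$\int_A\min(Y_s,M)\,d\pi\ \to\ \int_{A\cap\{f>0\}}\mathbb E\min\big((sf(x))^{-2\alpha}\Delta^2,\ M\big)\,f(x)\,dx\qquad\text{in }L^2.$$

*Proof.* Let $G$ be the set of points $x$ such that $0<f(x)<\infty$ and the total variation of $\mu(dy)-f(x)\,dy$ on $B(x,r)$ is $o(r^d)$ as $r\to0$. Let $G_\infty$ be the set where $\mu(B(x,r))/r^d\to\infty$. By differentiation of measures [19, Chapter 7], $\mu(G\cup G_\infty)=1$, and the restriction of $\mu$ to $G$ is $f\,dx$.

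Draw $X$ and $X'$ independently from $\pi$, given everything else. Their joint law is within $1/n$ of $\mu\otimes\mu$ in total variation. If $\pi=\mu_n$ with $n<\infty$, we may take them to be $X_1$ and $X_2$ at the same cost. Conditionally on $X=x$ and $X'=x'$, at least $n-2$ sample points are still independent with law $\mu$.

**Singular points.** Let $x\in G_\infty$. The probability that $B(x,\varepsilon\ell)$ receives no proposal with mark at most $\varepsilon\ell$ by time $sT$ is, for large $k$, at most

$$\exp\big(-\tfrac12\,s\varepsilon^2k\,\mu(B(x,\varepsilon\ell))\big)\to0.$$

By (3), $Y_s(x)\to0$ in probability.

**Regular points.** Let $x,x'\in G$ be distinct. Rescale the proposals by

$$(y,t,r)\mapsto\big((y-x)/\ell,\ t/T,\ r/\ell\big),$$

and let $\omega_x$ be those that land in $\Omega$. Define $\omega_{x'}$ likewise. For large $k$ the two windows are disjoint.

If $n=\infty$, then $\omega_x$ and $\omega_{x'}$ are independent Poisson processes. Since $T\ell^{d+2}=1$, the intensity of $\omega_x$ converges in total variation to $f(x)\,dy\,dt\,2r\,dr$, and similarly for $x'$.

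The same limit holds for finite $n$. Each remaining sample point falls in the spatial part of a window with probability $O(1/k)$. It then emits a Poisson number of proposals in that window, with mean $sL'^2k/n\to0$. So it contributes one proposal with probability $O(1/n)$, and more than one with probability $o(1/n)$. A single contributed proposal is distributed according to the normalized intensity of the case $n=\infty$. Sample points at $x$ and $x'$ contribute with probability $O(k/n)$. By Poisson approximation of the binomial law, the joint law of the two windows is within $o(1)$, in total variation, of its law for $n=\infty$.

Up to a change of time, the limits are windows of two independent copies of $\Pi$, run until times $sf(x)$ and $sf(x')$.

**Centers with large marks.** Let $\Sigma$ consist of $c_1$ and the centers accepted with a mark above $L'\ell$. By the acceptance rule, distinct points of $\Sigma$ are more than $L'\ell$ apart. For fixed $b\ge1$ and large $k$, the $(L+\sqrt d)\ell$-neighborhood of $\Sigma$ therefore meets $B(0,b)$ in volume at most $C_d(bL/L')^d$. Since $f$ is integrable, for fixed $L$ we get

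$$\lim_{L'\to\infty}\ \limsup_{k\to\infty}\ \mathbb P\big(X\in G,\ \operatorname{dist}(X,\Sigma)\le L\ell\big)=0.\tag{11}$$

For $\pi=\mu$ this is immediate. For $\pi=\mu_n$, cover the $L\ell$-neighborhood by grid cubes of side $\ell$, apply (10) to $G\cap B(0,b)$, and finally let $b\to\infty$.

**Conclusion.** Combine the convergence of the windows with Lemma 3 and (11). Let $k\to\infty$, then $L'\to\infty$, then $L\to\infty$, using dominated convergence in $(x,x')$. On $G\times G$, this lets us replace $(Y_s(X),Y_s(X'))$ in bounded expectations by

$$\big((sf(X))^{-2\alpha}\Delta^2,\ (sf(X'))^{-2\alpha}\Delta'^2\big).$$

Here $\Delta'$ is a copy of $\Delta$, and $X,X',\Delta,\Delta'$ are independent. Points of $G_\infty$ contribute zero. So the mean of $\int_A\min(Y_s,M)\,d\pi$ tends to the stated limit, and its second moment tends to the square of that limit. □

*Proof of Theorem 1.* By (5), we can remove the truncation in Lemma 4 when $\pi=\mu_n$. Since $1-2\alpha=d\alpha$,

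$$\int_AY_s\,d\mu_n\to a\,s^{-2\alpha}\int_Af^{d\alpha}\,dx\qquad\text{in }L^1.\tag{12}$$

Let $N$ be the number of proposals accepted in $A$ by time $sT$. As $T\ell^2=k$, its compensator is

$$\Lambda=k\int_0^s\!\!\int_AY_u\,d\mu_n\,du.$$

The range $u<1/T$ contributes $O(1)$ to $\mathbb E\Lambda$, because $\mathbb ED(\mu_n,\{c_1\})$ is bounded. For $u\ge1/T$, (5) bounds the mean of the inner integral by the integrable function $Cu^{-2\alpha}$. We may therefore integrate (12) in time. Also $\mathbb E(N-\Lambda)^2=\mathbb E\Lambda=O(k)$. Hence

$$|Z_{sT}\cap A|/k\to\lambda\,s^{d\alpha}\int_Af^{d\alpha}\,dx\qquad\text{in probability}.\tag{13}$$

Define $s_*$ by $\lambda s_*^{d\alpha}I=1$. By (13) with $A=\mathbb R^d$, for each small $\varepsilon>0$ and with probability tending to one,

$$Z_{(s_*-\varepsilon)T}\subset S_k\subset Z_{(s_*+\varepsilon)T}.\tag{14}$$

Together with (13), this proves part 2. Together with (12), it gives

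$$k^{2/d}D(\mu_n,S_k)\to a\,s_*^{-2\alpha}I=a\,(\lambda I)^{2/d}I=K_d\,I^{1+2/d}$$

in probability. Appendix A proves uniform integrability, which completes part 1. Appendix B shows that (1) also holds in probability for $D_k^*(\mu_n)$. Part 3 follows from this and part 1. □

### 4.3. Sampling-then-Clustering

In SnC, the seeds are trained on the sample and then used to quantize the whole source. Let $X\sim\mu$ be independent of the sample, and put

$$R_n=\min_{i\le n}|X-X_i|.$$

No codebook made of sample points can have expected cost on $\mu$ below $\mathbb ER_n^2$. When this floor is negligible, sampling costs nothing asymptotically.

**Theorem 3.** *In the setting of Theorem 1, let $n<\infty$ and suppose that $k^{2/d}\,\mathbb ER_n^2\to0$. Then*

$$D(\mu,S_k)/D_k^*(\mu)\to\rho_d\qquad\text{in probability}.$$

*If $\mu$ has bounded support, the extra condition holds automatically for $d\ge2$, and it holds for $d=1$ when $n/k^2\to\infty$.*

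*Proof.* Let $\nu$ be the empirical measure of $X_1,\dots,X_n,X$. For $r\ge R_n$ we have $\mu_n(B(X,r))\ge\nu(B(X,r))/2$. Hence

$$h_t^{\mu_n}(X)\le\max\big(R_n,\ h_{t/2}^{\nu}(X)\big).$$

Take $t=sT$. By exchangeability and Lemma 1, $\ell^{-2}h_{t/2}^\nu(X)^2$ is bounded in $L^q$. By assumption, $\ell^{-2}R_n^2\to0$ in $L^1$. So $\ell^{-2}h_t^{\mu_n}(X)^2$ is uniformly integrable. By the conditional tail bound (4), so is $Y_s(X)$.

We can therefore remove the truncation in Lemma 4 for $\pi=\mu$ as well. The claim follows from (14) and (1).

Now suppose the support is bounded. Around each of the $n+1$ points, take the open ball whose radius is half its nearest-neighbor distance. These balls are disjoint and lie in a fixed bounded set, so $\mathbb ER_n^d=O(1/n)$. This gives $\mathbb ER_n^2=O(n^{-2/d})$ for $d\ge2$, and $\mathbb ER_n^2=O(1/n)$ for $d=1$. □

## 5. Evaluation of the Universal Ratio

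### 5.1. Comparison with the exact solver on the line

**Theorem 4.** *Let*

$$\varphi(p)=\frac{48}{(p+1)(p+2)(p+3)}-\frac{12\cdot2^{-p}}{(p+1)(p+2)}.$$

*Then*

$$\rho_1=\frac13\left[\frac{\Gamma(2/3)}{\frac43-\ln2}\ \prod_{j\ge1}\frac{1-\varphi(3j)}{1-\varphi(3j+1)}\right]^3\approx1.68.$$

*Proof.* We use the moment method for splitting processes [12, 13]. Let $w_t$ be the length of the gap of $\Xi_t$ that contains the origin. By stationarity, the origin is uniform in this gap, given its length. By (8), $m_p=\mathbb E\,w_1^{p-1}$ is finite for all $p\ge1$. We have $m_1=1$ and $a=m_3/12$.

A gap of length $w$ splits at rate $w^3/12$. The relative position $U$ of the split has density $12\min(u,1-u)^2$ on $[0,1]$. Direct integration gives $\mathbb E[U^p+(1-U)^p]=\varphi(p)$. Hence, for $p>1$,

$$\frac d{dt}\,\mathbb E\,w_t^{p-1}=\frac{\varphi(p)-1}{12}\,\mathbb E\,w_t^{p+2}.$$

Since $w_t$ has the law of $t^{-1/3}w_1$, this says that

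$$m_{p+3}=g(p)\,m_p,\qquad g(p)=\frac{4(p-1)}{1-\varphi(p)}.$$

We have $\varphi(1)=1$ and $\varphi'(1)=\ln2-\frac43$. By continuity the recursion also holds at $p=1$, with $g(1)=4/(\frac43-\ln2)$. Iterating it gives

$$\frac{m_{3N+1}}{m_{3N}}=\frac{g(1)}{m_3}\prod_{j=1}^{N-1}\frac{3j}{3j-1}\cdot\frac{1-\varphi(3j)}{1-\varphi(3j+1)}.$$

The function $p\mapsto m_p$ is log-convex. So the cube of the left side lies between $g(3N-3)$ and $g(3N)$, and is asymptotic to $12N$. Also $\prod_{j<N}3j/(3j-1)\sim\Gamma(2/3)N^{1/3}$.

Let $\beta$ be the bracket in the statement. Letting $N\to\infty$ gives $m_3^3=(4\beta)^3/12$. Finally,

$$\rho_1=12\,a\,(3a)^2=m_3^3/16=\beta^3/3.\qquad\square$$

The infinite product is about $0.8106$. On every one-dimensional source satisfying (Z), the seeds thus cost asymptotically about 68% more than the dynamic programming optimum.

### 5.2. Near-optimality in high dimension

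**Theorem 5.** *For $d\ge3$,*

$$1\le\rho_d\le\left[\Gamma\Big(2+\frac2d\Big)\Big(\frac d2\Big)^{2/d}\,\frac{\Gamma(d/2-2/d)}{\Gamma(d/2)}\right]^{d/(d-2)}.$$

*The right side equals $1+2(1-\gamma)/d+O(d^{-2})$, where $\gamma$ is Euler's constant and $2(1-\gamma)<0.85$.*

*Proof.* The lower bound follows from Theorem 1. Put $\theta=\frac{d+2}d\,v_d^{2/d}K_d$. The lower bound on $J_d$ gives $\rho_d\le\theta$.

Let $B=B(0,R)$. Let $E_t$ be the event that $\Xi_t\cap B=\emptyset$, and put $p(t)=\mathbb P(E_t)$. Applying the Mecke formula to the first center accepted in $B$ gives

$$1-p(t)=\int_0^t\!\!\int_B\mathbb E\big[\operatorname{dist}(y,\Xi_s)^2;\ E_s\big]\,dy\,ds.$$

Counting centers gives $\mathbb P(\operatorname{dist}(y,\Xi_s)\le r)\le\lambda_sv_dr^d$. The integrand is therefore at least

$$\int_0^\infty2r\,\big(p(s)-\lambda_sv_dr^d\big)_+\,dr=\frac d{d+2}\,(\lambda_sv_d)^{-2/d}\,p(s)^{1+2/d}=\frac{\lambda_s'}{\theta}\,p(s)^{1+2/d}.$$

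The last equality uses $\lambda_s'\lambda_s^{2/d}=K_d$. Thus $p'\le-v_dR^d\,\lambda_s'\,p^{1+2/d}/\theta$, with $p(0)=1$. Integrating,

$$\mathbb P(\Delta>R)=p(1)\le\Big(1+\frac{2\lambda v_dR^d}{d\,\theta}\Big)^{-d/2}.$$

So $W=2\lambda v_d\Delta^d/(d\theta)$ satisfies $\mathbb P(W>w)\le(1+w)^{-d/2}$. For $d\ge3$, a beta integral gives

$$\mathbb E\,W^{2/d}\le\frac{\Gamma(1+2/d)\,\Gamma(d/2-2/d)}{\Gamma(d/2)}.$$

By (9), the left side equals $\frac d{d+2}(2/d)^{2/d}\,\theta^{1-2/d}$. Solving for $\theta$ proves the bound.

The expansion follows from $\Gamma'(2)=1-\gamma$ and from $(d/2)^{2/d}\,\Gamma(d/2-2/d)/\Gamma(d/2)=1+O(d^{-2})$. □

Table 1 lists some values. Lloyd iterations can only lower the training cost. These values are therefore also asymptotic upper bounds on the training ratio of the full k-means++ algorithm.

Table 1: The limiting ratio of k-means++ seeding to the optimum, under the assumptions of Theorem 1.

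| $d$ | 1 | 4 | 10 | 100 |
|---|---|---|---|---|
| $\rho_d$ | $\approx1.68$ | $\le2.78$ | $\le1.17$ | $\le1.01$ |

### 5.3. Limitations

The source and the dimension are fixed before $k$ grows, and we give no rate of convergence. The results are consistent with the worst-case bounds, whose instances change with $k$. They do not cover purely singular sources, bounded $n/k$, or the greedy variant that tests several candidates per step.

We evaluate $\rho_d$ exactly only for $d=1$. Theorem 5 is weak for $d=3$ and does not apply to $d=2$. For the cost after Lloyd iterations we obtain an upper bound, not a limit.

## 6. Conclusion

Under Zador's hypotheses, k-means++ seeding obeys the same asymptotic law as optimal quantization, with $K_d$ in place of $J_d$. It finds the optimal point density without estimating $f$, both on the source and on samples with $n/k\to\infty$. Its limiting approximation ratio is the same for all such sources in a given dimension. That ratio is about $1.68$ on the line and tends to one as the dimension grows.

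## References

[1] T. Wang and Z. Wang. Optimal k-discretization learning. In *Conference on Parsimony and Learning*, 2026.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

[3] K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020.

[4] A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

[5] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *Journal of the ACM*, 59(6), 2012.

[6] A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for k-means clustering. In *APPROX-RANDOM*, 2009.

[7] D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. In *NeurIPS*, 2016.

[8] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28(2), 1982.

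[9] J. A. Bucklew and G. L. Wise. Multidimensional asymptotic quantization theory with rth power distortion measures. *IEEE Transactions on Information Theory*, 28(2), 1982.

[10] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[11] H. Luschgy and G. Pagès. Greedy vector quantization. *Journal of Approximation Theory*, 198, 2015.

[12] M. D. Brennan and R. Durrett. Splitting intervals II: Limit laws for lengths. *Probability Theory and Related Fields*, 75, 1987.

[13] J. Bertoin and A. Gnedin. Asymptotic laws for nonconservative self-similar fragmentations. *Electronic Journal of Probability*, 9, 2004.

[14] M. D. Penrose and J. E. Yukich. Limit theory for random sequential packing and deposition. *Annals of Applied Probability*, 12, 2002.

[15] M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13, 2003.

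[16] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[17] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] W. Rudin. *Real and Complex Analysis*. Third edition, McGraw-Hill, 1987.

## A. Proof of Uniform Integrability

Run k-means++ on a probability measure $\nu$ and write $D_k=D(\nu,S_k)$. Fix $1<p<1+\delta/2$. We show that

$$\mathbb E\,(k^{2/d}D_k)^p\le C\Big(\int|x|^{2+\delta}d\nu\Big)^{2p/(2+\delta)}.\tag{15}$$

Taking $\nu=\mu_n$ and averaging over the sample then gives the uniform integrability used in Theorem 1. By scaling, we may assume that $\int|x|^{2+\delta}d\nu=1$.

**Time needed to reach a given cost.** For $t\le1$ we have $h_t^\nu(x)\le|x|+2t^{-1/2}$, because $\nu(B(0,2))\ge3/4$. Together with Lemma 1 and (4), this gives, from every starting set,

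$$\mathbb ED(\nu,Z_t)\le C\max(t^{-1},t^{-2\alpha}).$$

So with probability at least $1/2$, the cost is at most $u$ by time $t(u)=C(u^{-1}+u^{-(d+2)/2})$. By the Markov property, the expected time spent with cost above $u$ is at most $2t(u)$.

**Number of centers needed.** Centers arrive at a rate equal to the current cost. The expected number added while the cost lies in $(u,2u]$ is therefore at most $4u\,t(u)\le C(1+u^{-d/2})$.

Now sum over dyadic levels. From any set containing $c_1$, the expected number of further centers needed to reach cost at most $u$ is bounded by $C(\log(2+D_1)+u^{-d/2})$. Markov's inequality, applied repeatedly with the Markov property, yields

$$\mathbb P(D_k>u\mid c_1)\le C\exp(-cku^{d/2})+C\exp\big(-ck/\log(2+D_1)\big).$$

Integrate against $pu^{p-1}du$ over $0<u\le D_1$ to get

$$\mathbb E\big[(k^{2/d}D_k)^p\mid c_1\big]\le C\big(1+D_1^p\log^{2p/d}(2+D_1)\big).$$

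Since $D_1\le2+2|c_1|^2$ and $2p<2+\delta$, the right side has bounded expectation. This proves (15). □

## B. Proof of Zador's Limit for the Empirical Optimum

We show that $k^{2/d}D_k^*(\mu_n)\to J_dI^{1+2/d}$ in probability when $n/k\to\infty$.

**Lower bound.** Fix a large ball $B$ and $\varepsilon>0$. For large $k$, choose a set $H$ of at most $\varepsilon k$ points such that every point of $B$ lies within $C_0\ell$ of $H$. The constant $C_0$ does not depend on $k$.

For any codebook $S$ of size at most $k$, put $\psi=\operatorname{dist}(\cdot,S\cup H)^2$. On $B$, this function is at most $C_0^2\ell^2$. It varies by at most $2C_0\sqrt d\,\eta\ell^2$ on the intersection of $B$ with any grid cube $Q$ of side $\eta\ell$. Therefore

$$D(\mu_n,S)\ge\int_B\psi\,d\mu_n\ge D^*_{\lfloor(1+\varepsilon)k\rfloor}(\mu|_B)-2C_0\sqrt d\,\eta\ell^2-C_0^2\ell^2\sum_Q|\mu_n(Q\cap B)-\mu(Q\cap B)|.$$

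The right side does not depend on $S$. Apply (1) to the normalized restriction of $\mu$ to $B$, and apply (10) to the last sum. Then let $\eta\to0$, $\varepsilon\to0$ and $B\uparrow\mathbb R^d$, in that order. This gives the lower bound $J_dI^{1+2/d}$ in probability.

**Upper bound.** Evaluating an optimal codebook for $\mu$ on the sample shows that $\mathbb ED_k^*(\mu_n)\le D_k^*(\mu)$. So the nonnegative variables $k^{2/d}D_k^*(\mu_n)$ are asymptotically at least $J_dI^{1+2/d}$ in probability, and by (1) asymptotically at most that value in mean. They therefore converge to it in probability. □
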